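# DIMENSION-DEPENDENT CONVERGENCE THRESHOLDS FOR ANALYTIC GRADIENT-LIKE SYSTEMS UNDER A WEAK ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider precompact solutions of an autonomous analytic system with an analytic strict Lyapunov function, under Huang's weak angle condition with defect $M(t)$. The decay of $M$ needed for convergence depends on the dimension. It is $M=o(1/t)$ in dimension two and $M=o(1/(t\log^2t))$ in dimension three, and polynomial examples show that neither $o$ can be replaced by $O$. In dimension at least five, a bound $M=O(\varepsilon(\log t)^2/t)$ with $\varepsilon$ regularly varying forces convergence if and only if $\varepsilon$ is integrable at infinity. One polynomial system on $\mathbb R^5$ supplies all the counterexamples for this statement. In dimension four the three-dimensional criterion fails, and the exact threshold is left open.

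**Keywords:** gradient-like systems, weak angle condition, Łojasiewicz inequality, Newton polygon.

## 1. Introduction

This paper concerns the autonomous system
$$u'(t)=G(u(t)),\qquad t\ge0, \tag{1}$$
where $G$ is a real analytic vector field on an open set $\Omega\subset\mathbb R^n$. Throughout, $F$ is a real analytic strict Lyapunov function on $\Omega$:
$$\langle G,\nabla F\rangle\le0,\quad\text{with equality only at the zeros of }G.$$
A solution is *precompact* if it stays in a compact subset of $\Omega$. Its limit set $\omega[u]$ is then a compact connected set of equilibria, and the question is whether this set is a point.

For $G=-\nabla F$ the answer is yes, by the inequality of Łojasiewicz [11]. Smoothness of $F$ would not be enough [13]. Convergence persists when $G$ and $-\nabla F$ make a uniformly acute angle; see Lageman [10], Chill, Haraux and Jendoubi [6], and Merlet and Nguyen [12].

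Huang [8] allowed the angle condition to fail by an integrable amount, whose tail is denoted by $M(t)$. Tran and Nguyen [16] proved convergence for (1) under an integrability hypothesis on $M$. For a Łojasiewicz exponent $\theta$, it reads $\int^\infty M^{1-\theta}dt<\infty$. For a gradient flow with forcing term $f$, the role of $M$ is played by $\int_t^\infty|f|^2$, and the results of Huang and Takáč [9] and of Chill and Jendoubi [7] require the decay $O(t^{-1-\delta})$. None of these criteria involves the dimension.

Our aim is to find how slowly $M$ may decay. We obtain the following for precompact solutions.

| $n$ | Convergence holds if | It fails for a polynomial system with |
|---|---|---|
| $2$ | $M=o(1/t)$ | $M=O(1/t)$ |
| $3$ | $M=o\big(1/(t\log^2t)\big)$ | $M=O\big(1/(t\log^2t)\big)$ |
| $4$ | $\int^\infty\sqrt{M/t}\,dt<\infty$ | $M=O\big(1/(t\log^2t\,(\log\log t)^2)\big)$ |
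| $\ge5$ | $\int^\infty\sqrt{M/t}\,dt<\infty$ | $M=O(\varepsilon(\log t)^2/t)$, for any regularly varying $\varepsilon$ with $\int^\infty\varepsilon=\infty$ |

The integral criterion follows from the dyadic Cauchy–Schwarz argument familiar from Zelenyak's lemma and from [9], and is included for comparison. The main contributions are the three-dimensional theorem, which gives convergence in a range where that integral diverges, and the examples.

Several ideas come from earlier work. The alternative between non-oscillation and spiralling is studied by Cano, Moussu and Sanz [5]. Counting independent orders of growth is a valuation argument, as in [4]. Our Newton polygon reduction is a simple variant of the resolution of vector fields, due to Seidenberg in the plane and to Panazzolo [14] in dimension three. Bournez and Pouly [3] constructed a polynomial system whose solutions approximate arbitrary continuous functions, in a dimension that they estimate at over 300. Our five-dimensional example follows a much smaller class of functions, but it has a strict Lyapunov function. Its mechanism resembles that of the Fermi–Ulam model.

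Section 2 contains the definitions and the results that we quote. Section 3 proves the convergence theorem and then its sharpness.

## 2. Notation, hypotheses and known results

We write $|\cdot|$ for the Euclidean norm and $Xf=\langle X,\nabla f\rangle$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to positive constants. A *unit* is an analytic function without zeros. For a solution $u$ and a set of times $E$, put $\ell(E)=\int_E|u'|\,dt$.

**Definition 1.** *A solution $u$ satisfies the weak angle condition if, for all $t\ge0$,*
$$\langle G(u),-\nabla F(u)\rangle\ge\alpha|G(u)||\nabla F(u)|+M'(t),\qquad \beta|\nabla F(u)|\ge|G(u)|+N'(t), \tag{2}$$
*where $\alpha,\beta>0$, and $M,N$ are non-increasing $C^1$ functions tending to $0$.*

**Definition 2.** *A measurable function $\varepsilon>0$ is regularly varying of index $\iota$ if $\varepsilon(\lambda s)/\varepsilon(s)\to\lambda^\iota$ as $s\to\infty$, for every $\lambda>0$.*

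The convergence is then locally uniform in $\lambda$, and $\varepsilon(s)=s^{\iota+o(1)}$. If $\iota=-1$, then $\int^s\varepsilon$ is regularly varying of index $0$. See [2].

**Theorem 1** (Łojasiewicz [11], see also [1]). *Let $f$ be analytic near a compact set $K$ on which it vanishes. For some $\theta\in(0,1/2]$ and some integer $k$, we have $|f|^{1-\theta}\lesssim|\nabla f|$ and $\operatorname{dist}(\cdot,f^{-1}(0))^k\lesssim|f|$ near $K$.*

**Theorem 2.**

*(a)* (Hironaka; see [1, Section 4].) *Let $f\not\equiv0$ be analytic on a connected open set $U\subset\mathbb R^n$. There is a proper analytic map $\pi$ from an $n$-dimensional analytic manifold onto $U$ such that $f\circ\pi$ is locally, in suitable coordinates, a monomial times a unit.*

*(b)* (Puiseux's theorem with a parameter; see [15].) *Consider a monic polynomial whose coefficients are analytic in $(x,\rho)$ near $(x_0,0)$. If its discriminant is a power of $\rho$ times a unit, then its roots are complex-valued analytic functions of $(x,\rho^{1/q})$, for some integer $q$.*

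The Łojasiewicz case of the result to be improved is the following.

**Theorem 3** (Tran and Nguyen [16]). *Let $u$ be a precompact solution satisfying (2), and let $\theta$ be a Łojasiewicz exponent of $F$ along $\omega[u]$. If $\int_0^\infty M^{1-\theta}dt<\infty$, then $u$ has finite length and converges.*

## 3. The main results

In the next two lemmas, $u$ is a nonconstant precompact solution satisfying (2). We add a constant to $F$ so that $F(u(t))\downarrow0$. Then $F$ and $G$ vanish on $\omega[u]$, and neither vanishes along $u$. Put $g(t)=\log(1/|u'(t)|)$, so that $g(t)\to\infty$.

**Lemma 4.** *There is a set of times $S$ with $\ell(\mathbb R^+\setminus S)<\infty$ and*
$$\int_{S\cap[t,\infty)}|u'|^2\lesssim M(t). \tag{3}$$
*Moreover, for fixed $\Lambda>1$ and $R\to\infty$,*
$$\ell\{R\le g\le R+\Lambda\}\to0\quad\text{if }M=o(1/t), \tag{4}$$
$$\ell\{R\le g\le \Lambda R\}\to0\quad\text{if }M=o\big(1/(t\log^2t)\big). \tag{5}$$

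*Proof.* At large times for which $-GF\ge\frac\alpha2|G||\nabla F|$, Theorem 1 gives $|u'|\lesssim-\frac{d}{dt}F(u)^\theta$. At times for which $|G|>2\beta|\nabla F|$, condition (2) gives $|u'|\le-2N'$. Both sets of times therefore have finite $\ell$-measure. Let $S$ be the complement of their union. On $S$,
$$-M'\ge\tfrac\alpha2|G||\nabla F|\ge\tfrac{\alpha}{4\beta}|u'|^2,$$
which proves (3).

Let $L_k$ be the $\ell$-measure of the bounded set $S\cap\{k\le g<k+1\}$. Choose a time $t_k$ dividing this set into two parts of equal $\ell$-measure. The first part gives $t_k\ge e^kL_k/2$. The second gives $M(t_k)\gtrsim e^{-k}L_k$, by (3). Thus
$$L_k^2\lesssim t_kM(t_k).$$
For each $k$, either $L_k\le e^{-k/2}$ or $t_k\ge e^{k/2}/2$. Hence $L_k=o(1)$ under the hypothesis of (4), and $L_k=o(1/k)$ under that of (5). It remains to sum over $k$ and to note that $\ell(\{g\ge R\}\setminus S)\to0$. □

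**Lemma 5.** *If $M=o(1/t)$ and $u$ does not converge, then $\omega[u]$ is locally contained in an analytic set of dimension at most $n-2$.*

*Proof.* At a point of $\omega[u]$, factor the germ of $G$ as $f_1^{k_1}\cdots f_m^{k_m}X$. Here the $f_i$ are distinct irreducible germs and the components of $X$ have no common factor. Let $\Sigma$ be the union of the sets
$$\{X=0\},\qquad\{f_i=f_j=0\}\ \ (i\ne j),\qquad\{f_i=0,\ \nabla f_i=0\},$$
and of the sets $\{f_i=Xf_i=0\}$ for which $f_i$ does not divide $Xf_i$. Each of these is defined by germs with no common factor, so $\dim\Sigma\le n-2$.

Suppose that a nearby point $a\in\omega[u]$ lies outside $\Sigma$. Exactly one factor $f=f_i$ vanishes at $a$. Choose a small closed flow box $U$ of $X$ around $a$, disjoint from $\Sigma$, such that $|G|\asymp|f|^{k_i}$ on $U$ and $\omega[u]\not\subset U$.

There are arbitrarily late arcs of $u$ in $U$ that join points tending to $a$ to $\partial U$. They are arcs of orbits of $X$. Their lengths and their $X$-times are bounded above and below, and $f\to0$ uniformly on them. This is impossible if $Xf$ has no zero on $U\cap\{f=0\}$. Hence $f$ divides $Xf$. Then $\log|f|$, and with it $g$, has bounded oscillation on these arcs. This contradicts (4). □

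**Theorem 6 (Convergence result).** *Let $F$ and $G$ be analytic, with $F$ a strict Lyapunov function, and let $u$ be a precompact solution of (1) satisfying (2). Then $u$ converges in each of the following cases:*

*(a) $n=2$ and $M(t)=o(1/t)$;*

*(b) $n=3$ and $M(t)=o\big(1/(t\log^2t)\big)$;*

*(c) $n$ is arbitrary and $\int_1^\infty\sqrt{M(t)/t}\,dt<\infty$.*

*Proof.* For (c), estimate (3) gives $\ell(S\cap[2^k,2^{k+1}])\lesssim\sqrt{2^kM(2^k)}$. This is summable because $M$ is monotone, so $u$ has finite length.

For (a), if $u$ did not converge, the connected set $\omega[u]$ would be discrete by Lemma 5, which is absurd.

We prove (b) by contradiction.

**Step 1. Crossings and wings.** By Lemma 5, the nontrivial continuum $\omega[u]$ lies locally in an analytic curve. It therefore coincides, in some open set, with a smooth analytic arc. Choose analytic coordinates $(x,\rho e^{i\varphi})\in\mathbb R\times\mathbb C$ in which this arc is the axis $\rho=0$. We compute norms in these coordinates, which does not affect (5).

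For a compact interval $I$, the *tube* is $\{x\in I,\ 0<\rho<\rho_0\}$, where $\rho_0$ is decreased whenever needed. The solution approaches $\omega[u]$ and accumulates at every point of the arc. So, for some $I$, there are arcs $u_j$ of $u$, at times tending to infinity, which lie in the tube, join its two ends, and satisfy $\sup_{u_j}\rho\to0$.

A *refinement* consists of shrinking $I$, passing to a subsequence, and replacing the $u_j$ by subarcs that join the ends of the new tube. After refinement, any given nonzero analytic function of $x$ has no zero on $I$.

A *wing* is a surface $\varphi=\psi(x,\rho^{1/q})$ in the tube, with $\psi$ analytic up to $\rho=0$. We use two facts.

(W1) *After refinement, a given wing is either invariant or everywhere transverse to $G$.* Indeed, on the wing, $G(\varphi-\psi)$ is a power of $\rho$ times an analytic function of $(x,\rho^{1/q})$. Either it vanishes identically, or we may assume that its leading coefficient has no zero.

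(W2) *After refinement, the zeros in the tube of a given function $f\not\equiv0$, analytic near the axis, form finitely many wings.* To see this, write $f$ in the variables $(x,\rho,\varphi)$ and divide by the highest possible power of $\rho$. For generic $x$, the quotient has finitely many zeros on the circle $\rho=0$. Near each, apply Weierstrass preparation in $\varphi$ and remove multiple factors. After refinement Theorem 2(b) applies, and each root is either real or nowhere real for $\rho>0$.

Each lift of a transverse wing separates the universal cover of the tube and can be crossed in only one direction. A lift of $u_j$ therefore meets it at most once.

**Step 2. The winding cannot be bounded.** Suppose that, for some refinement, a continuous determination of $\varphi$ has uniformly bounded oscillation on the $u_j$.

By (W1) and (W2), a given analytic function then either vanishes identically on $u_j$ or has at most $K$ zeros on it, with $K$ independent of $j$. By choosing among $K+1$ disjoint subintervals, we can refine so that it has constant sign, possibly zero, on all the $u_j$.

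Applied to the function $Gx$, this shows that each $u_j$ is a graph over $I$. Along it, $d/dx$ is the operator $D=(Gx)^{-1}G$. Put
$$f_0=|G|^{-2},\qquad f_1=Df_0/f_0,\qquad f_2=Df_1/f_1 .$$
By (5), on every fixed subinterval of $I$,
$$\max\log f_0\,/\min\log f_0\to\infty\qquad(j\to\infty). \tag{6}$$
After refining, and reflecting $x$ if necessary, we thus have $f_1>0$. The functions $f_i$ and $Df_i$ are quotients of analytic functions whose denominators do not vanish on $u_j$. So we may also assume that $f_1$ and $f_2$ are monotone along $u_j$.

For equally spaced $x_1<x_2<x_3$ in $I$, (6) gives
$$\int_{x_1}^{x_2}f_1\,dx\to\infty,\qquad \int_{x_2}^{x_3}f_1\,dx\Big/\int_{x_1}^{x_2}f_1\,dx\to\infty .$$
Hence $f_1$ increases, $f_1(x_2)\to\infty$, and $\int_{x_1}^{x_3}f_2\,dx=\log\big(f_1(x_3)/f_1(x_1)\big)\to\infty$. By monotonicity, after one more refinement both $f_1$ and $f_2$ tend to infinity uniformly on $u_j$.

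Apply Theorem 2(a) to the product of the numerators and denominators of $f_0,f_1,f_2$. The points at which the resulting monomial involves all three coordinates are isolated, so finitely many lie over a compact set. Shrink $I$ to avoid their $x$-coordinates. Along $u_j$,
$$\int_I\Big(\frac{f_1}{\log^2f_0}+\frac{f_2}{\log^2f_1}\Big)dx\le\frac1{\min\log f_0}+\frac1{\min\log f_1}\to0 .$$
As in Borel's growth lemma, there are therefore points $a_j\in u_j$ at which $f_1\le\log^2f_0$ and $f_2\le\log^2f_1$. At these points
$$\log f_2\to\infty,\qquad\log f_2=o(\log f_1),\qquad\log f_1=o(\log f_0). \tag{7}$$

Lift the $a_j$ by $\pi$ and pass to a convergent subsequence. Near the limit, each $f_i\circ\pi$ is a unit times a Laurent monomial in the same two coordinates. The three exponent vectors are linearly dependent. So a nontrivial linear combination of the $\log f_i(a_j)$ is bounded, contrary to (7).

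**Step 3. Consequences of spiralling.** We now know that the oscillation of $\varphi$ on $u_j$ tends to infinity for every refinement. By (W1), we may assume that $G\varphi>0$ on the wing $\varphi=0$, replacing $\varphi$ by $-\varphi$ if necessary. Then $\varphi$ never falls back by more than $2\pi$ along $u_j$, and its net increase tends to infinity. Consequently:

(∗) *Every wing, over every subinterval of $I$, is crossed by $u_j$ in the direction of increasing $\varphi$ for all large $j$.*

Since $F|G|^2$ does not vanish along $u$, (W2) and (∗) show that, after refinement, it has no zero in the tube. By Theorem 1, on a smaller tube both $F$ and $|G|$ lie between constant multiples of $\rho$ and of some power of $\rho$. Put
$$p=\log(1/F).$$
This function increases along $u$, and $p\asymp g$ on the $u_j$. Thus (5) gives:

(∗∗) *Subarcs of the $u_j$ on which $\max p/\min p$ stays bounded have length tending to $0$.*

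**Step 4. Decomposition into sectors.** We claim that, after refinement, finitely many disjoint wings cut the tube into sectors. On each sector, $G$ is a positive multiple of a field $X$ of one of two types.

- *Regular type.* The coordinates are $(x,r,y)$, with $r>0$ small and $y_-(x)\le y\le y_+(x)$. We have $X=A\partial_y+Br\partial_r+H\partial_x$, with $A$ a positive unit. The *face* is $r=0$.
- *Corner type.* The coordinates are $(x,v,w)$, with $0<v,w\le\delta$. We have $X=Av\partial_v+Bw\partial_w+H\partial_x$, where $A$ or $B$ is a unit. The *faces* are $v=0$ and $w=0$, and the bounding wings are $v=\delta$ and $w=\delta$.

In both cases $A,B,H,\varphi$ are analytic up to the faces, and $H$ vanishes on the faces. Also, $\rho$ and $F$ are units times monomials with positive exponents, in $r$ or in $v,w$ respectively.

*Charts.* To prove the claim we work with $V=FG$, which satisfies $|V|\gtrsim\rho^{K}$ for some integer $K$. A *chart* is a substitution
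$$\rho=r^q,\qquad\varphi=\psi(x,r)+r^ey,$$
with $\psi$ analytic and integers $q\ge1$, $e\ge0$, in which
$$V=r^k(A\partial_y+Br\partial_r+H\partial_x).$$
Here $A,B,H$ are analytic functions of $(x,r,y)$ near $r=0$, not all divisible by $r$. Polar coordinates give a first chart. The three basis fields have bounded norm for bounded $y$, so
$$k\le Kq. \tag{8}$$
In every chart,
$$H=0,\qquad A\ge0,\qquad A\not\equiv0\qquad\text{on }r=0. \tag{9}$$
Indeed, (∗) for the wings $y=y_0+c(x-x_0)$ gives $A-cH\ge0$ at $(x_0,0,y_0)$ for every real $c$. This proves the first two assertions. If $A$ vanished on $r=0$, then $B\ne0$ at some $(x_0,0,y_0)$. The wings $y=y_0\pm r^{1/2}$ are crossed with the signs of $A\mp\frac12r^{1/2}B$. Near $x_0$ one of these would be negative, contrary to (∗).

After refinement, the zeros of $A$ on $r=0$ form finitely many disjoint analytic graphs $y=\eta(x)$, which we call *roots*. In the first chart we count them modulo $2\pi$; in later charts $A(x,0,\cdot)$ will be a polynomial. The regions between neighborhoods of the roots are regular sectors. It remains to decompose a small neighborhood of each root.

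*The Newton polygon of a root.* Translate $y$ so that the root is $y=0$. This changes neither $q$ nor $k$. Expand
$$A=\sum A_{il}(x)y^ir^l,\qquad yB=\sum B_{il}(x)y^ir^l,\qquad yH=\sum H_{il}(x)y^ir^l.$$
Let $\mathcal S$ be the set of pairs $(i,l)$ for which one of the three coefficients is not identically zero. The *height* $m$ of the root is the least $i$ with $(i,0)\in\mathcal S$. It is at least $1$, and at most the multiplicity of the root in $A(x,0,\cdot)$.

In fact $m\ge2$. If $m=1$, choose a rational $\lambda\in(0,1)$ with $A_{10}-\lambda B_{10}\not\equiv0$. The wings $y=\pm r^\lambda$ are crossed with the sign of
$$A-\lambda yB=(A_{10}-\lambda B_{10})y+o(y),$$
and this contradicts (∗) for one of them.

The wing $y=0$ is not invariant, so $\mathcal S$ contains a point with $i=0$. Write, in lowest terms,
$$\gamma=\frac ab=\min\Big\{\frac l{m-i}:(i,l)\in\mathcal S,\ i<m\Big\}>0.$$
Then $ai+bl\ge am$ on $\mathcal S$. Let $\mathcal E\subset\mathcal S$ be the set where equality holds. The substitution $r=\tilde r^{\,b}$, $y=\tilde r^{\,a}\tilde y$ gives a new chart, with
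$$\tilde q=bq,\qquad\tilde k=bk+a(m-1).$$
On $\tilde r=0$ its coefficients satisfy
$$\tilde A=\sum_{\mathcal E}(A_{il}-\gamma B_{il})\tilde y^i,\qquad b\tilde y\tilde B=\sum_{\mathcal E}B_{il}\tilde y^i,\qquad\tilde y\tilde H=\sum_{\mathcal E}H_{il}\tilde y^i .$$

For small $\delta$, the region $|y|\le\delta^a$ consists of the part $|\tilde y|\le\delta^{-a}$ of the new chart and of the two regions
$$y=\pm v^a,\qquad r=(vw)^b,\qquad0<v,w\le\delta.$$
On the latter we have
$$y^{i-m}r^l=\pm v^{ai+bl-am}w^{bl},\qquad y\partial_y=\tfrac1a(v\partial_v-w\partial_w),\qquad r\partial_r=\tfrac1bw\partial_w .$$
Hence $X=r^{-k}|y|^{1-m}V$ is an analytic combination of $v\partial_v$, $w\partial_w$ and $\partial_x$. Since $(A_{m0},B_{m0})\not\equiv0$, one of its first two coefficients is a unit, after refinement and for $\delta$ small. By (9) in the two charts, $H_{il}=0$ when $l=0$ and when $(i,l)\in\mathcal E$. So the third coefficient vanishes on both faces. These two regions are corner sectors.

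*Termination.* We repeat the construction at each root of the new chart. On $\tilde r=0$ the polynomial $\tilde A$ has degree at most $m$, so the new heights are at most $m$.

Suppose that a new root $\eta$ has height $m$. Then $\tilde A=c(x)(\tilde y-\eta(x))^m$ on $\tilde r=0$. Moreover $\eta\not\equiv0$, because $\mathcal E$ contains a point with $i<m$. The coefficient of $\tilde y^{m-1}$ is therefore nonzero. Thus $(m-1,\gamma)\in\mathcal E$, which forces $b=1$. In this case $\tilde q=q$ and $\tilde k>k$.

By (8), the pair $(m,Kq-k)$ consists of nonnegative integers, and we have shown that it decreases lexicographically. Induction on this pair, treating the finitely many roots one after another, completes the decomposition with finitely many refinements.

Finally, in each sector one coefficient of $V=FG$ is a monomial times a unit. The corresponding coefficient of $G$ is an analytic function divided by a monomial. So $F$ divides a monomial, and is itself a monomial times a unit. Its exponents are positive because $F$ vanishes on the axis. The claim is proved.

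**Step 5. Length and dissipation in one turn.** In each sector, $|X|^2$ and $Xp=-XF/F$ are analytic up to the faces and positive off them. Moreover
$$|X|^2=H^2+(X\rho)^2+\rho^2(X\varphi)^2$$
vanishes on every face. Using orders of vanishing along the faces, define
$$\mu=\min_{\text{faces}}\frac{\operatorname{ord}|X|^2}{2\operatorname{ord}F}>0,\qquad\nu=\min_{\text{faces}}\frac{\operatorname{ord}Xp}{\operatorname{ord}F}\ge0 .$$
Then $|X|\lesssim e^{-\mu p}$ and $Xp\lesssim e^{-\nu p}$ in all sectors.

After refinement, each of these inequalities can be reversed on a strip next to a face where the minimum is attained. By a strip we mean the part of the sector in which the coordinate along the face ($y$, $v$ or $w$) lies in a fixed interval inside its range.

By (W1) and (∗), we may assume that all bounding wings are crossed only in the positive direction. Cut $u_j$ at its intersections with one of them. This produces complete turns and at most two incomplete ones. Each piece visits each sector at most once. A complete turn traverses both strips, and spends an $X$-time bounded below in each.

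On any piece, the $X$-time spent in $\{p\le R\}$ is $O(R)$. In a regular sector this time is bounded, since $Xy\gtrsim1$. In a corner sector, one of $\log v$, $\log w$ moves monotonically with speed bounded below, and both are $O(R)$.

Consider a piece of length $L$ on which $p$ increases from $p_0$ to $p_0+\Delta$. Summing over the ranges $p_0+i\le p\le p_0+i+1$ gives
$$L\lesssim p_0e^{-\mu p_0},\qquad\text{and}\qquad\Delta\lesssim p_0e^{-\nu p_0}\ \text{ if }\nu>0. \tag{10}$$
For a complete turn, the two strips give
$$L\gtrsim e^{-\mu(p_0+\Delta)},\qquad\min(\Delta,1)\gtrsim e^{-\nu p_0}. \tag{11}$$

Suppose first that $\mu>\nu$. Every complete turn then satisfies
$$L\lesssim p_0e^{-(\mu-\nu)p_0}\min(\Delta,1)\lesssim\int_{p_0}^{p_0+\Delta}pe^{-(\mu-\nu)p}\,dp .$$
Sum over the turns, and use (10) for the incomplete ones. Since $\min_{u_j}p\to\infty$, the length of $u_j$ tends to $0$. But this length is at least $|I|$.

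Suppose now that $\mu\le\nu$. Then $\nu>0$, and (10) gives $\Delta\le1$ on every piece when $j$ is large. On a complete turn, (10) and (11) give
$$\log\frac{p_0+\Delta}{p_0}\lesssim e^{-\nu p_0}\le e^{-\mu p_0}\lesssim L .$$
Thus $\log p$ increases by a bounded amount on the initial subarc of $u_j$ of length $|I|$. This contradicts (∗∗), and proves (b). □

**Remark.** Condition (2) was used only through (3). So, for analytic $G$ with an analytic strict Lyapunov function, a precompact solution converges without any angle condition if $|u'|=o(1/t)$ in dimension two, or if $|u'|=o(1/(t\log t))$ in dimension three. In cases (a) and (b) we do not assert that the length is finite.

For the examples we need two more lemmas. The first adds a slow rotation to a given system.

**Lemma 7.** *Let $Y$ be a polynomial vector field on $\mathbb R^d$, and let $F_0,h$ be polynomials. Assume that $YF_0\le0$, with equality only where $Y=0$ and $h=0$. Assume also that $Y$ has a solution $\zeta(t)\to0$ along which*
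$$|Y|\lesssim h\asymp|\nabla F_0|\asymp\varepsilon(\log t)/t,$$
*where $\varepsilon$ is regularly varying and $\int^\infty\varepsilon=\infty$. Then there is a polynomial system on $\mathbb R^{d+1}$ with a polynomial strict Lyapunov function $F$, both depending only on $(Y,F_0,h)$, and a precompact solution whose limit set is a circle and along which $|G|\asymp|\nabla F|\asymp\varepsilon(\log t)/t$.*

*Proof.* Use coordinates $(Z,\zeta_2,\dots,\zeta_d)\in\mathbb C\times\mathbb R^{d-1}$, and put $\zeta_1=|Z|^2-1$. Define $F=F_0(\zeta)$ and
$$Z'=\big(\tfrac12Y_1(\zeta)+i|Z|^2h(\zeta)\big)Z,\qquad\zeta_k'=|Z|^2Y_k(\zeta)\quad(k\ge2).$$
Then $\zeta'=|Z|^2Y$ and $(\arg Z)'=|Z|^2h$. Hence $GF=|Z|^2YF_0\le0$, with equality only at equilibria.

From a sufficiently late time on, the given solution lifts, up to a change of time whose derivative tends to $1$. This preserves the estimates. Finally $\arg Z\to\infty$, because $\int^\infty\varepsilon(\log t)\,dt/t=\infty$. □

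The second lemma gives one equation whose solutions follow every critical rate.

**Lemma 8.** *For every regularly varying $\varepsilon$ of index $-1$, the system*
$$\frac{d\psi}{ds}=w+\sin^2\psi,\qquad\frac{dw}{ds}=w\sin^2\psi\,\cos s \tag{12}$$
*has a solution with $w(s)\asymp\varepsilon(s)$ as $s\to\infty$.*

*Proof.* For $w>0$ we may take $\psi$ as the independent variable. Since $|d\log w/d\psi|\le1$, solutions exist for all $\psi$ and depend continuously on their data. Let $w_k$ be the value of $w$ at $\psi=k\pi$, and let $s_k$ be the value of $s$ at $\psi=k\pi+\pi/2$. As $w_k\to0$, uniformly in $s_k$,
$$\log\frac{w_{k+1}}{w_k}=\frac\pi e\cos s_k+o(1),\qquad s_{k+1}-s_k=\frac{\pi+o(1)}{\sqrt{w_{k+1}}}. \tag{13}$$
For the first formula, note that $s-s_k\to-\cot\chi$ at $\psi=k\pi+\chi$, for $0<\chi<\pi$. Dominated convergence then gives the main term
$$\int_0^\pi\cos(s_k-\cot\chi)\,d\chi=\int_{\mathbb R}\frac{\cos(s_k-z)}{1+z^2}\,dz=\frac\pi e\cos s_k .$$
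For the second, substitute $\chi=z\sqrt{w_{k+1}}$ in
$$s_{k+1}-s_k=\int_{-\pi/2}^{\pi/2}\frac{d\chi}{w_{k+1}e^{O(|\chi|)}+\sin^2\chi}.$$

Fix a large $T$. At $\psi=0$, prescribe $w=\varepsilon(T)$ and $s=\tau$, where $\tau\in[T,2T]$ is a parameter. Put $e_k=\log(w_k/\varepsilon(s_k))$. We construct nested compact intervals $J_k$ of parameters such that:

1. $s_k(J_k)$ is an interval of length $4\pi$;
2. the oscillation of $\log w_k$ on $J_k$ is at most $0.1$;
3. $|e_k|\le3$ on $J_k$.

Since $s_k\ge T$, property 3 makes all the $o(1)$ terms below small as $T\to\infty$, uniformly in $k$. We use repeatedly that a continuous function whose image covers a compact interval maps some compact subinterval exactly onto it.

We have $s_0=\tau+O(\varepsilon(T)^{-1/2})=\tau+o(T)$, so $J_0$ exists. Given $J_k$, the oscillation of $e_k$ on it is at most $0.2$. Choose $\sigma\in\{-1,1\}$ with $\sigma e_k\le0.2$ on $J_k$. Then choose $J'\subset J_k$ that $s_k$ maps onto an interval of length $\pi/3$ on which $\sigma\cos$ has range $[1/2,1]$.

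By (13), $s_{k+1}-s_k=O(\varepsilon(s_k)^{-1/2})=o(s_k)$, so $\varepsilon(s_{k+1})/\varepsilon(s_k)=1+o(1)$. Hence $0\le\sigma(e_{k+1}-e_k)\le2$ on $J'$. This gives $|e_{k+1}|\le3$.

The oscillation of $\log w_{k+1}$ on $J'$ is at least $\pi/(2e)-0.1-o(1)\ge0.4$. By (13), the interval $s_{k+1}(J')$ is therefore longer than $4\pi$. Choose $J_{k+1}\subset J'$ satisfying property 1. On $J_{k+1}$ the large quantity $s_{k+1}-s_k$ varies by at most $5\pi$. By (13) again, $\log w_{k+1}$ has oscillation $o(1)$ there. This completes the induction.

For $\tau\in\bigcap J_k$ we have $s_k\to\infty$, $s_{k+1}/s_k\to1$ and $w_k\asymp\varepsilon(s_k)$. Since $w\asymp w_k$ on $[s_k,s_{k+1}]$, the lemma follows. □

**Theorem 9 (Sharpness).** *In each case below there are a polynomial field $G$ on $\mathbb R^n$, a polynomial strict Lyapunov function $F$ on $\mathbb R^n$, and a precompact solution whose limit set is a circle and which satisfies (2) with*
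$$N=0,\qquad M(t)=O\big(\varepsilon(\log t)^2/t\big).$$

*(a) $n=2$ and $\varepsilon(s)=1$.*

*(b) $n=3$ and $\varepsilon(s)=1/s$.*

*(c) $n=4$ and $\varepsilon(s)=1/(s\log s)$.*

*(d) $n\ge5$ and $\varepsilon$ is any regularly varying function with $\int^\infty\varepsilon=\infty$. Here $F$ and $G$ do not depend on $\varepsilon$.*

*Proof.* It suffices to find such a solution along which
$$|G|\asymp|\nabla F|\lesssim\varepsilon(\log t)/t. \tag{14}$$
Indeed, (2) then holds with $\alpha=1$, $N=0$ and $M(t)=\int_t^\infty|G||\nabla F|$. Summation over dyadic intervals gives the stated bound on $M$.

**(a)** For $Z=|Z|e^{i\varphi}\in\mathbb C$, put
$$y=|Z|^2-1,\qquad Q=(\operatorname{Im}Z)^2+y^2,\qquad F=y^4Q,\qquad G=i\nabla F-\kappa y^5Z,$$
where $\kappa\in(0,1]$ will be small. In the variables $(y,\varphi)$,
$$yF_y=y^4\big((4+5y)\sin^2\varphi+6y^2\big)\ge4y^6 .$$
The inequality is clear for $y\ge-4/5$. For $-1<y<-4/5$ it follows from $4+5y\ge-1\ge-2y^2$. We have
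$$\varphi'=2F_y,\qquad GF=-2\kappa|Z|^2y^5F_y .$$
So $GF\le0$, with equality only if $Z=0$ or $y=0$. At those points $G=0$.

Take a solution with $y>0$ and $F$ small, and put $d=|\sin\varphi|+F^{1/6}$. From $y^6\le F\le Q^3$ we get $Q\asymp d^2$, and so $y\asymp F^{1/4}d^{-1/2}$. Also $F_y\asymp F/y$ and $|F_\varphi|+y^5\lesssim F/y$. With $p=\log(1/F)$, it follows that
$$|G|\asymp|\nabla F|\asymp\varphi'\asymp F^{3/4}d^{1/2},\qquad\frac{dp}{d\varphi}\asymp\kappa F^{1/4}d^{-5/2},$$
with constants independent of $\kappa$. For a fixed small value of $F$,
$$\int_0^{2\pi}F^{1/4}d^{-5/2}\,d\varphi\asymp1,\qquad\int_0^{2\pi}d^{-1/2}\,d\varphi\asymp1 .$$
For small $\kappa$, the function $p$ therefore cannot increase by $1$ within a turn. Each turn is completed in time $\asymp F^{-3/4}$ and increases $p$ by an amount $\asymp\kappa$. Thus $F$ decreases geometrically from turn to turn, the limit set is the unit circle, and $t\lesssim F^{-3/4}$. This gives (14).

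**(b) and (c)** On $\mathbb R^3$ with coordinates $(\xi,\eta,\chi)$, put $w=\eta/\xi^2$, $v=\chi/\xi$ and $E=1+v^2+w^2$. Define
$$X=-E\xi\,\partial_\xi-(2E+v+w)\eta\,\partial_\eta-(E+v)\chi\,\partial_\chi,$$
$$Y=\xi^6X,\qquad F_0=\xi^8(1+w^2),\qquad h=\xi^6w .$$
Then $Y,F_0,h$ are polynomial and vanish on $\xi=0$. For $\xi\ne0$ we have $Xv=-v^2$, $Xw=-(v+w)w$ and
$$XF_0/F_0\le-8E+2|v|+2|w|<0 .$$

Let $s$ be the time of $X$. This field has the solutions
$$v=0,\quad w=1/s\qquad\text{and}\qquad v=1/s,\quad w=1/(s\log s).$$
For both, $E-1$ is integrable, so we may take $\xi\asymp e^{-s}$. The time of $Y$ is $t=\int\xi^{-6}ds\asymp e^{6s}$. Along these solutions, $\partial_\eta F_0=2h\asymp w/t$, while
$$|Y|+|\partial_\xi F_0|\lesssim\xi^7=o(h).$$
Lemma 7 applied in the invariant plane $\chi=0$ gives (b). Applied in $\mathbb R^3$, it gives (c).

**(d)** It is enough to treat $n=5$, since constant coordinates can be added. The index of $\varepsilon$ is at least $-1$. If it is larger, we replace $\varepsilon$ by the eventually smaller function $1/s$. So we may assume that the index is $-1$.

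For $(\xi,\eta)\in\mathbb C^2=\mathbb R^4$, put
$$w=\frac{|\eta|^2}{|\xi|^4}-1,\qquad b=\frac{(\operatorname{Im}\eta)^2}{|\eta|^2},\qquad c=\frac{\operatorname{Re}(\xi^2)}{|\xi|^2}.$$
Let $X$ be the rational field
$$\frac{d\xi}{ds}=\Big(-1+\frac i2\Big)\xi,\qquad\frac{d\eta}{ds}=\Big(-2+\frac{wbc}{2(1+w)}+i(w+b)\Big)\eta,$$
and define
$$Y=|\xi|^6|\eta|^6X,\qquad h=|\xi|^6|\eta|^6w,$$
$$F_0=|\xi|^{20}(1+w^2)=|\xi|^{20}+|\xi|^{12}\big(|\eta|^2-|\xi|^4\big)^2 .$$
All denominators in $X$ and $w$ divide $|\xi|^4|\eta|^4$. Hence $Y$ and $h$ are polynomial and vanish where $\xi\eta=0$. Elsewhere $Xw=wbc$, and so $XF_0\le-18F_0<0$.

Take $\xi=e^{(-1+i/2)s}$ and write $\eta=|\xi|^2\sqrt{1+w}\,e^{i\psi}$. Then $c=\cos s$ and $b=\sin^2\psi$, and the equations for $(\psi,w)$ are exactly (12). By Lemma 8 there is a solution with $w\asymp\varepsilon(s)$.

Along it, $|\xi|^6|\eta|^6\asymp e^{-18s}$, so the time of $Y$ satisfies $t\asymp e^{18s}$. Moreover
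$$h\asymp|\nabla_\eta F_0|\asymp e^{-18s}w\asymp\frac{\varepsilon(\log t)}t,\qquad|Y|+|\nabla_\xi F_0|\lesssim e^{-19s}=o(h).$$
Lemma 7 gives (14), for a system on $\mathbb R^5$ that does not depend on $\varepsilon$. □

**Corollary 10.** *Let $n\ge5$ and let $\varepsilon$ be regularly varying. The bound $M=O(\varepsilon(\log t)^2/t)$ implies convergence of every precompact solution satisfying (2), for every analytic system in dimension $n$ with an analytic strict Lyapunov function, if and only if $\int^\infty\varepsilon<\infty$. The same holds with $o$ in place of $O$.*

*Proof.* Sufficiency is Theorem 6(c), and necessity for $O$ is Theorem 9(d). For $o$, apply Theorem 9(d) to $\varepsilon(s)/\int^s\varepsilon$ when the index is $-1$, and to $1/s$ when it is larger. In either case the new function is regularly varying, non-integrable and $o(\varepsilon)$. □

**Remark.** Theorem 9(b) and (c) show that the criteria for dimensions two and three each fail in the next dimension. We have not determined the threshold in dimension four. It lies between Theorem 6(c) and Theorem 9(c).
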